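\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{How Many Test Functions Does Stein's Method of Moments\\ Need on the Sphere?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
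Fischer, Gaunt and Swan estimate the parameters of the Fisher-Bingham distribution on $\mathcal{S}^{d-1}$ by applying a second-order Stein operator to the linear and quadratic monomials. We determine how much asymptotic efficiency can be gained by using other test functions with this operator. Consider the distributions of concentration at most $K$, where $K$ is at least a universal multiple of $d$. Every fixed family of fewer than $(K/d)^{d-1}$ smooth test functions has worst-case efficiency at most $12d/K^2$, even with optimal data-dependent weights. The original test functions attain this bound up to a universal constant. On the other hand, a family of at most $(100K/d)^{d-1}$ polynomials has worst-case efficiency at least $1-e^{-2K}$. The original choice is therefore minimax rate-optimal until the number of test functions is exponential in the dimension. For the first-order Stein operator we prove a weaker statement: an efficiency of order $d/K^2$ cannot be exceeded with fewer than a constant multiple of $K$ vector fields.
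\end{abstract}

\section{Introduction}

Many of the standard models for data on the unit sphere $\Sph\subset\R^d$, $d\ge2$, belong to the \emph{Fisher-Bingham} family \cite{MJ}. Its densities with respect to the uniform probability measure $\sigma$ are
\begin{align*}
p_\theta(x)\propto \exp\big(U_\theta(x)\big),\qquad U_\theta(x)=\mu^\top x+x^\top Ax,\qquad \theta=(\mu,A),
\end{align*}
where $\mu\in\R^d$ and the symmetric matrix $A$ is determined up to a multiple of $I_d$. This is an exponential family with $p=d(d+3)/2-1$ parameters. Its normalising constant is hard to evaluate, so there is a demand for estimators that avoid it.

\emph{Stein's method of moments} \cite{Ebner} supplies such estimators, and Fischer, Gaunt and Swan \cite{FGS} developed it for the sphere. Write $\nabla$, $\Delta$ and $\Hess$ for the gradient, Laplacian and Hessian of $\Sph$. Their Stein operator is
\begin{align}\label{operator}
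\A_\theta f=\Delta f+\langle\nabla U_\theta,\nabla f\rangle .
\end{align}
For smooth $f$ and $g$, Green's identity gives
\begin{align}\label{green}
\E_\theta[g\,\A_\theta f]=-\E_\theta\langle\nabla g,\nabla f\rangle,
\end{align}
and in particular $\E_\theta[\A_\theta f]=0$. Given i.i.d.\ data and $p$ test functions, one sets the sample means of the $\A_\theta f$ to zero and solves the resulting linear system for $\theta$. Consistency is proved in \cite{FGS} for any test functions that satisfy an invertibility condition, and the linear and quadratic monomials are then adopted as a convenient choice. We denote that estimator by $\hat\theta_n^{\mathrm{ST}}$. It coincides with the score matching estimator of \cite{Hyv,MKL}; see \cite[Lemma 1]{NY}. The asymptotic comparison with the maximum likelihood estimator (MLE) in \cite{FGS} is favourable, but it is made only for the von Mises-Fisher subfamily.

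The freedom to choose the test functions is the main attraction of the method, and recent work uses it to gain efficiency. Kume and Walker \cite{KW} combine several Stein equations by the generalized method of moments. Nagai and Yano \cite{NY} add test vector fields to those of score matching, and show that this never increases the asymptotic variance. They also characterise when score matching is efficient (see also \cite{NY2}). The MLE is itself a Stein estimator if the test functions may depend on $\theta$ and solve a Poisson equation \cite{Ebner,NY}.

The known obstacle is multimodality. Wenliang and Kanagawa \cite{WK} observed that score-based criteria are nearly blind to the weights of well separated modes. Koehler, Heckett and Risteski \cite{KHR} proved that score matching is inefficient in an exponential family that has been enlarged by the smoothed indicator of a sparse cut. They also bounded its variance by a restricted Poincar\'e constant, and Pabbaraju et al.\ \cite{Pab} used this to obtain polynomial guarantees for polynomial exponential families on Euclidean space. These efficiency bounds concern one particular estimator. To our knowledge, they have left open whether a moderate number of better test functions would remove the loss.

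We answer this question for the Fisher-Bingham family and the operator \eqref{operator}. Let $K$ be a bound on the concentration that is at least a large universal multiple of $d$. We show that the best worst-case efficiency of $N$ fixed test functions is
\begin{align*}
\text{of order } \frac{d}{K^2}\quad\text{if } p\le N<\Big(\frac Kd\Big)^{d-1},\qquad\qquad
\text{at least } 1-e^{-2K}\quad\text{if } N\ge\Big(\frac{100K}{d}\Big)^{d-1}.
\end{align*}
The constants do not depend on $d$, and $\hat\theta_n^{\mathrm{ST}}$ attains the first rate. The lower bound on $N$ needs no assumption on the test functions beyond smoothness. Its proof shows that, at a bimodal Watson distribution, a test function can improve appreciably on the linear ones only by reproducing a solution of the Poisson equation to exponential relative accuracy. An averaging argument of the type introduced by Ismagilov \cite{Ism} for Kolmogorov widths then shows that a small space cannot do this for all axes at once. As in \cite{FGS}, variances and efficiencies refer to the limit $n\to\infty$ at a fixed parameter.

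Section \ref{sec_fb} defines the efficiency of a family of test functions and states the results for the whole Fisher-Bingham family. Section \ref{sec_watson} contains the lower bound at Watson distributions. Section \ref{sec_first} deals with the first-order Stein operator. All proofs are given in Appendix \ref{appendix}.

\section{Fisher-Bingham distribution}\label{sec_fb}

We measure concentration by
\begin{align*}
\Theta_K=\big\{(\mu,A)\,\big|\,\|\mu\|+\lambda_{\max}(A)-\lambda_{\min}(A)\le K\big\}.
\end{align*}
Let $\Pol_k$ be the space of polynomials of degree at most $k$, restricted to $\Sph$. We write $U_\theta=\sum_{k=1}^p\theta_kT_k$, where $T_1,\ldots,T_p$ is a basis of $\Pol_2$ modulo constants. A \emph{dictionary} is a finite-dimensional space $F$ of smooth functions on $\Sph$, and its \emph{size} is its dimension modulo constants.

Let $f=(f_1,\ldots,f_N)^\top$ be a basis of $F$ modulo constants, and let $X_1,\ldots,X_n$ be i.i.d.\ with density $p_\theta$. A bar denotes a sample mean. Define
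\begin{align*}
\Gamma_n=\Big(\overline{\langle\nabla f_i,\nabla T_k\rangle}\Big)_{i,k}\in\R^{N\times p},\qquad \Gamma=\E_\theta[\Gamma_n],\qquad \Omega=\E_\theta\big[\A_\theta f\,(\A_\theta f)^\top\big].
\end{align*}
By \eqref{green}, $\A_\theta$ annihilates only constants, so $\Omega$ is positive definite. A \emph{Stein estimator based on $F$} is the solution of $W_n\overline{\A_\theta f}=0$, that is,
\begin{align*}
\hat\theta_n=-(W_n\Gamma_n)^{-1}W_n\overline{\Delta f}.
\end{align*}
Here the $p\times N$ matrix $W_n$ may depend on the data, and it converges in probability to a deterministic $W$ for which $W\Gamma$ is invertible. This definition includes least squares and optimal weighting. It also includes two-step procedures that select test functions from $F$ according to a preliminary estimate. The estimator $\hat\theta_n^{\mathrm{ST}}$ is the case $F=\Pol_2$.

Since $\hat\theta_n-\theta=-(W_n\Gamma_n)^{-1}W_n\overline{\A_\theta f}$, the vector $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal with covariance
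\begin{align}\label{gmm}
(W\Gamma)^{-1}W\Omega W^\top(W\Gamma)^{-\top}\succeq(\Gamma^\top\Omega^{-1}\Gamma)^{-1}.
\end{align}
This is the usual bound for the generalized method of moments \cite{Hansen}. Equality holds if $N=p$. It also holds for the explicit choice $W_n=\Gamma_n^\top\Omega_n^{-1}$, where $\Omega_n$ is the sample version of $\Omega$ evaluated at $\hat\theta_n^{\mathrm{ST}}$.

For $T=\sum_kv_kT_k$, the Fisher information in the direction $v$ is $\Var_\theta T$. By \eqref{green}, the information retained by the dictionary is
\begin{align*}
J_\theta(F;T):=v^\top\Gamma^\top\Omega^{-1}\Gamma v=\sup_{g\in F,\ \A_\theta g\ne0}\frac{(\E_\theta[T\A_\theta g])^2}{\E_\theta[(\A_\theta g)^2]}.
\end{align*}
This is the squared norm of the projection of $T-\E_\theta T$ onto $\A_\theta F$ in $L^2(p_\theta)$. We set
\begin{align*}
\eff_\theta(F)=\min_{T\in\Pol_2\text{ non-constant}}\frac{J_\theta(F;T)}{\Var_\theta T},\qquad
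\eff^*(N,K)=\sup_{F\text{ of size at most }N}\ \inf_{\theta\in\Theta_K}\eff_\theta(F).
\end{align*}
Thus $\eff_\theta(F)$ is the efficiency, relative to the MLE, of the best Stein estimator based on $F$, taken at the least favourable linear function of $\theta$. In $\eff^*(N,K)$ the dictionary may be designed with knowledge of $d$ and $K$.

Throughout, $C_0$ is a sufficiently large universal constant, $m$ is the largest odd integer not exceeding $K$, and
\begin{align*}
D=\binom{m+d-1}{d-1}.
\end{align*}
We have not tried to optimise the numerical constants.

\begin{Theorem}\label{thm_main}
Let $d\ge2$ and $K\ge C_0d$. Then $D\ge(K/d)^{d-1}$, and for $p\le N<D$,
\begin{align*}
\frac{d}{4000K^2}\le\inf_{\theta\in\Theta_K}\eff_\theta(\Pol_2)\le\eff^*(N,K)\le\frac{12\,d}{K^2}.
\end{align*}
For $N\ge(100K/d)^{d-1}$ we have $\eff^*(N,K)\ge1-e^{-2K}$.
\end{Theorem}

For fixed $d$, the number of test functions needed for worst-case efficiency $1/2$ is therefore of exact order $K^{d-1}$. If instead $K=C_0d$ and $d$ grows, the $O(d^2)$ monomials of \cite{FGS} have worst-case efficiency of order $1/d$, and one cannot improve this order with fewer than $C_0^{d-1}$ functions.

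The two guarantees in Theorem \ref{thm_main} follow from the next two results, which need no relation between $K$ and $d$.

\begin{Theorem}\label{thm_quadratic}
For all $d\ge2$, $K>0$ and $\theta\in\Theta_K$,
\begin{align*}
\eff_\theta(\Pol_2)\ge\frac{d}{3600(K+d)^2}.
\end{align*}
\end{Theorem}

\begin{Theorem}\label{thm_poly}
Let $d\ge2$, $K>0$ and $M=2\lceil4K\rceil+2$. Then $\eff_\theta(\Pol_M)\ge1-e^{-2K}$ for all $\theta\in\Theta_K$.
\end{Theorem}

\section{Watson distribution}\label{sec_watson}

For $u\in\Sph$ and $\kappa>0$, the parameter $\theta(u,\kappa)=(0,\kappa uu^\top)\in\Theta_\kappa$ gives the Watson distribution with modes $\pm u$. We regard it as a point of the full Fisher-Bingham model, so that $\mu$ is unknown. The score for $u^\top\mu$ is $t_u(x)=u^\top x$. The quantity
\begin{align*}
\tau_\kappa^2=\Var_{\theta(u,\kappa)}|t_u|
\end{align*}
does not depend on $u$. It is the part of the Fisher information $\E[t_u^2]$ that remains after the hemisphere of the observation is known. The next theorem says that, for most axes, a small dictionary recovers essentially no more than this part.

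\begin{Theorem}\label{thm_watson}
Let $d\ge2$ and $K\ge C_0d$, and let $F$ be a dictionary of size $N$. Then the set
\begin{align*}
\mathcal{U}=\Big\{u\in\Sph\,\Big|\,J_{\theta(u,K)}(F;t_u)>\big(\tau_K+e^{-K/20}\big)^2\Big\}
\end{align*}
satisfies $\sigma(\mathcal{U})\le N/(D-\frac14)$. If $F\subset\Pol_{m-1}$, then $\mathcal{U}$ is empty. For every $u\notin\mathcal{U}$ we have $\eff_{\theta(u,K)}(F)\le12d/K^2$.
\end{Theorem}

In a fixed dimension, the bound on the information is sharp including its constant.

\begin{Corollary}\label{cor_sharp}
Fix $d\ge2$, let $K\to\infty$, and let $F_K$ be dictionaries of size $o(K^{d-1})$. Uniformly over a set of axes $u$ of measure $1-o(1)$, every Stein estimator based on $F_K$ estimates $u^\top\mu$ at $\theta(u,K)$ with asymptotic variance at least
\begin{align*}
(1-o(1))\,\frac{8K^2}{d-1}.
\end{align*}
For every $u$, this asymptotic variance is $(1+o(1))\,8K^2/(d-1)$ for $\hat\theta_n^{\mathrm{ST}}$ and $1+o(1)$ for the MLE.
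\end{Corollary}

\begin{Remark}
In \cite[Remark 2.3]{FGS}, large estimation errors at high concentration are traced to distant parameters that give similar distributions. The loss in Corollary \ref{cor_sharp} has a different cause. The parameter $u^\top\mu$ is well identified, because it controls the relative weight of the two modes, and the MLE estimates it with bounded variance.
\end{Remark}

\begin{Remark}
Theorem \ref{thm_watson} is consistent with the representation of the MLE as a Stein estimator in \cite{Ebner,NY}. The test functions of that representation do not lie in a fixed finite-dimensional space as $\theta$ varies. For test functions that are adapted to $\theta$, the theorem gives two necessary conditions for a worst-case efficiency above $12d/K^2$. They must span a space of dimension at least $D$ as $\theta$ varies, and they cannot all be polynomials of degree less than $m$. By Theorem \ref{thm_poly}, degree $8K+4$ is enough.
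\end{Remark}

\section{First-order Stein operator}\label{sec_first}

The operator \eqref{operator} is the restriction to gradient fields of
\begin{align*}
\mathcal{B}_\theta Y=\dv Y+\langle\nabla U_\theta,Y\rangle,
\end{align*}
where $Y$ is a smooth tangent vector field. This more general operator is the one used in \cite{NY}. It also covers score matching with a fixed smooth weight function. For a finite-dimensional space $\mathscr{Y}$ of such fields, we define $J_\theta(\mathscr{Y};T)$ and $\eff_\theta(\mathscr{Y})$ as before, with $\mathcal{B}_\theta Y$ in place of $\A_\theta g$.

\begin{Theorem}\label{thm_fields}
There is a universal constant $c_0>0$ such that the following statements hold for $d\ge2$, $K\ge C_0d$ and every $u\in\Sph$.
\begin{itemize}
\item[(i)] If the components of all fields in $\mathscr{Y}$ are polynomials of degree at most $m-2$, then $\eff_{\theta(u,K)}(\mathscr{Y})\le12d/K^2$.
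\item[(ii)] If $\dim\mathscr{Y}\le c_0K$, then $\eff_{\theta(u,\kappa)}(\mathscr{Y})\le15d/K^2$ for some $\kappa\in[0.9K,K]$.
\end{itemize}
\end{Theorem}

\begin{Remark}
By Theorem \ref{thm_poly}, the degree in (i) has the right order in every dimension, and the size in (ii) has the right order on the circle. For $d\ge3$ we have not determined the number of arbitrary vector fields needed for worst-case efficiency $1/2$. Our results place it between $c_0K$ and $(100K/d)^{d-1}$.
\end{Remark}

\appendix
\section{Proofs}\label{appendix}

We write $\alpha=(d-1)/2$, and $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. We drop the subscript $\theta$ when the parameter is clear. Under $\sigma$, the variable $t=t_u$ has density $c_d(1-t^2)^{\alpha-1}$, where $c_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma(\alpha))\ge1/\pi$. Spherical harmonics of degree $\ell$ are eigenfunctions of $-\Delta$ with eigenvalue $\ell(\ell+d-2)\ge\ell^2$. In particular, $\Var_\sigma g\le\|\nabla g\|_\sigma^2$. The facts on spherical harmonics used below can be found in \cite{AH}.

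For $\theta\in\Theta_K$ we shift $A$ so that $0\preceq A\preceq sI_d$ with $\|\mu\|+s\le K$. The gradient $\nabla U$ is the tangential part of $\mu+(2A-sI_d)x$. For a unit tangent vector $v$ we have $\Hess U(v,v)=2v^\top Av-2x^\top Ax-\mu^\top x$. Hence
\begin{align}\label{Ubounds}
|\nabla U|\le K,\qquad|\Hess U(v,v)|\le2K,\qquad\max U-\min U\le2K.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We have $D\ge\big((m+d-1)/(d-1)\big)^{d-1}\ge(K/d)^{d-1}$. The first inequality of the theorem follows from Theorem \ref{thm_quadratic}, since $K+d\le1.05K$. The second holds because $\Pol_2$ has size $p$. If $F$ has size at most $D-1$, Theorem \ref{thm_watson} gives $\sigma(\mathcal{U})<1$, and any $u\notin\mathcal{U}$ yields the third inequality. Finally, $M+d-1\le9K$ in Theorem \ref{thm_poly}, so
\begin{align*}
\dim\Pol_M\le2\binom{M+d-1}{d-1}\le2\Big(\frac{18eK}{d}\Big)^{d-1}\le\Big(\frac{100K}{d}\Big)^{d-1}.
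\end{align*}
Theorem \ref{thm_poly} therefore gives the last claim.
\end{proof}

The proof of Theorem \ref{thm_quadratic} uses a Bernstein inequality. We obtain it by combining the Hubbard-Stratonovich transformation \cite{Hub} with a trace bound over orthogonal polynomials in the spirit of Mirsky \cite{Mirsky}.

\begin{Lemma}\label{lem_bernstein}
For $\theta\in\Theta_K$ and $Q\in\Pol_2$, we have $\E_\theta|\nabla Q|^2\le18(K+d)\,\E_\theta[Q^2]$.
\end{Lemma}

\begin{proof}
First let $U=\kappa t$, with $t=t_u$ and $\kappa\ge0$. We claim that
\begin{align}\label{vmf}
\E|\nabla Q|^2\le3(d+2\kappa)\,\E[Q^2].
\end{align}
Write $Q$ as a sum of terms $q(t)Y(x-tu)$. Here $Y$ runs through an orthonormal basis of the homogeneous harmonic polynomials on $u^\perp$ of degree $\ell\le2$, and $\deg q\le2-\ell$. From $\Delta Y=-\ell(\ell+d-2)Y$ and $\langle\nabla t,\nabla Y\rangle=-\ell tY$ we get $-\A(qY)=(\Lambda q)Y$, where
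\begin{align*}
\Lambda q=-(1-t^2)q''+(d-1+2\ell)tq'+\ell(\ell+d-2)q-\kappa(1-t^2)q'+\kappa\ell tq.
\end{align*}
Terms with different $Y$ are thus orthogonal for both quadratic forms in \eqref{vmf}, and it suffices to treat one term.

Let $(\cdot,\cdot)$ be the inner product with weight $e^{\kappa t}(1-t^2)^{\ell+\alpha-1}$ on $(-1,1)$, and let $q_k$ be the corresponding orthonormal polynomials. By \eqref{green}, the form $(q,\Lambda q)$ is symmetric and nonnegative. Its largest eigenvalue on the polynomials of degree at most $2-\ell$ is therefore bounded by its trace. With $r=k+\ell$, orthogonality gives
\begin{align*}
(q_k,\Lambda q_k)=r(r+d-2)+\kappa(q_k,t^2q_k')+\kappa\ell(q_k,tq_k).
\end{align*}
The zeros $z$ of $q_k$ lie in $(-1,1)$, and $t^2q_k'=\sum_zq_k\,\big(t+z+z^2/(t-z)\big)$. Since $q_k/(t-z)$ has degree $k-1$, it follows that $(q_k,t^2q_k')=k(q_k,tq_k)+\sum_zz\le2k$. Hence $(q_k,\Lambda q_k)\le r(d+2\kappa)$ for $r\le2$. Summing over $r$ proves \eqref{vmf}.

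In the general case, let $X\sim p_\theta$ and $Z\sim N(0,I_d)$ be independent, and put $Z'=(2A)^{1/2}X+Z$. The joint density of $(X,Z')$ is proportional to $\exp(\mu^\top x+z^\top(2A)^{1/2}x-\|z\|^2/2)$. Given $Z'$, the density of $X$ is therefore proportional to $\exp(\xi^\top x)$, where $\xi=\mu+(2A)^{1/2}Z'$. Applying \eqref{vmf} conditionally gives $\E|\nabla Q(X)|^2\le3\E[(d+2\|\xi\|)Q(X)^2]$. The lemma follows because $\E[\|\xi\|\mid X]\le\|\mu\|+2s+\sqrt{2sd}\le3K+d/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_quadratic}]
Let $T\in\Pol_2$ be non-constant and put $\mathcal{E}=\E|\nabla T|^2$. Taking $g=T$ in the definition of $J$ gives
\begin{align}\label{Jlower}
J(\Pol_2;T)\ge\frac{\mathcal{E}^2}{\E[(\A T)^2]}.
\end{align}
The rotation fields $R_{ik}=x_i\partial_k-x_k\partial_i$, $i<k$, preserve $\Pol_2$, commute with $\Delta$, and satisfy $\sum(R_{ik}g)(R_{ik}h)=\langle\nabla g,\nabla h\rangle$. By Bochner's formula,
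\begin{align*}
\sum_{i<k}|\nabla R_{ik}T|^2=\tfrac12\Delta|\nabla T|^2-\langle\nabla T,\nabla\Delta T\rangle=|\Hess T|^2+(d-2)|\nabla T|^2,
\end{align*}
where $|\Hess T|$ is the Frobenius norm. Applying Lemma \ref{lem_bernstein} to each $R_{ik}T$ and summing yields
\begin{align}\label{hess}
\E\big[|\Hess T|^2+(d-2)|\nabla T|^2\big]\le18(K+d)\,\mathcal{E}.
\end{align}
The integrated Bochner formula for $\A$ (see \cite{BGL}), together with \eqref{Ubounds} and \eqref{hess}, gives
\begin{align}\label{AT}
\E[(\A T)^2]=\E\big[|\Hess T|^2+(d-2)|\nabla T|^2-\Hess U(\nabla T,\nabla T)\big]\le20(K+d)\,\mathcal{E}.
\end{align}

It remains to bound $\Var T$. Write $T=b^\top x+x^\top Bx$ with $B$ symmetric. Its Euclidean gradient is $\nabla T+r(x)x$, where $r=b^\top x+2x^\top Bx$, and $\Delta T=2\operatorname{tr}B+2T-(d+1)r$. The trapezoidal rule is exact for the Euclidean gradient of a quadratic, so for $x,y\in\Sph$,
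\begin{align*}
T(x)-T(y)=\tfrac12\big(\nabla T(x)+\nabla T(y)\big)^\top(x-y)+\tfrac12\big(r(x)-r(y)\big)(1-x^\top y).
\end{align*}
Put $\delta=|T(x)-T(y)|$. Eliminating $r$ gives
\begin{align*}
\delta\le|\nabla T(x)|+|\nabla T(y)|+\frac{2\delta+|\Delta T(x)|+|\Delta T(y)|}{d+1}.
\end{align*}
Since $|\Delta T|\le\sqrt{d-1}\,|\Hess T|$, we obtain $\delta\le h(x)+h(y)$ with $h=3|\nabla T|+|\Hess T|/\sqrt{d-1}$. Now take $x$ and $y$ independent with density $p_\theta$. By \eqref{hess},
\begin{align*}
\Var T=\tfrac12\E[\delta^2]\le2\E[h^2]\le36\,\mathcal{E}+\frac{72(K+d)}{d-1}\,\mathcal{E}\le\frac{180(K+d)}{d}\,\mathcal{E}.
\end{align*}
Combining this with \eqref{Jlower} and \eqref{AT} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_poly}]
Let $T\in\Pol_2$ satisfy $\E T=0$ and $\E[T^2]=1$. The operator $\A$ is elliptic and symmetric in $L^2(p_\theta)$, and its kernel consists of the constants. Hence there is a smooth $g$ with $\A g=-T$. Let $\Pi_\ell$ be the projection in $L^2(\sigma)$ onto the harmonics of degree at least $\ell$, and put $\varepsilon_\ell=\|\nabla\Pi_\ell g\|_\sigma$. This sequence is non-increasing.

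The map $h\mapsto\langle\nabla U,\nabla h\rangle$ sends $\Pol_k$ into $\Pol_{k+2}$. For $\ell\ge3$, applying $\Pi_\ell$ to $\A g=-T$ therefore gives $\Delta\Pi_\ell g=-\Pi_\ell\langle\nabla U,\nabla\Pi_{\ell-2}g\rangle$. With \eqref{Ubounds} we get
\begin{align*}
\ell\,\varepsilon_\ell\le\|\Delta\Pi_\ell g\|_\sigma\le K\varepsilon_{\ell-2}.
\end{align*}
For $j=\lceil4K\rceil$, iteration yields
\begin{align*}
\varepsilon_{2j+1}\le\frac{(K/2)^j}{j!}\,\varepsilon_1\le\Big(\frac e8\Big)^{4K}\varepsilon_1\le e^{-4.3K}\varepsilon_1.
\end{align*}
The polynomial $f=g-\Pi_{2j+3}g$ belongs to $\Pol_M$, and
\begin{align*}
\|\A f+T\|_\sigma=\|\A\Pi_{2j+3}g\|_\sigma\le K\varepsilon_{2j+1}+K\varepsilon_{2j+3}\le2Ke^{-4.3K}\varepsilon_1.
\end{align*}
Let $p_+$ and $p_-$ be the maximum and minimum of $p_\theta$, so that $p_+/p_-\le e^{2K}$. By \eqref{green},
\begin{align*}
p_-\varepsilon_1^2\le\E|\nabla g|^2=\E[gT]\le(\Var g)^{1/2}\le p_+^{1/2}\varepsilon_1.
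\end{align*}
Consequently $\big(\E[(\A f+T)^2]\big)^{1/2}\le2K(p_+/p_-)e^{-4.3K}\le2Ke^{-2.3K}\le e^{-K}$. The projection of $T$ onto $\A\Pol_M$ thus has squared norm at least $1-e^{-2K}$.
\end{proof}

We prepare the proof of Theorem \ref{thm_watson} with three lemmas. In them, expectations are taken at $\theta(u,\kappa)$, and $t=t_u$, $V=1-t^2$. The bound $y^\alpha\le\Gamma(\alpha+1)e^y$ with $y=\kappa/100$ shows that
\begin{align}\label{power}
\frac{\kappa^\alpha}{\Gamma(\alpha+1)}\le100^\alpha e^{\kappa/100}\le e^{\kappa/50}\qquad\text{for }\kappa\ge C_0d/2.
\end{align}

\begin{Lemma}\label{lem_moments}
If $\kappa\ge C_0d/2$, then $\tau_\kappa\le2\sqrt d/\kappa$ and $\E|t|\ge\E[t^2]\ge3/4$.
\end{Lemma}

\begin{proof}
The density of $V$ is proportional to $\phi(v)=e^{-\kappa v}v^{\alpha-1}(1-v)^{-1/2}$ on $(0,1)$. Put $v_0=\alpha/\kappa$ and $L=\Gamma(\alpha)\kappa^{-\alpha}$. Markov's inequality for the gamma distribution gives $\int_0^1\phi\ge L(1-v_0)\ge L/2$. Splitting the integral at $1/2$ and using \eqref{power}, we find
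\begin{align*}
\int_0^1(v-v_0)^2\phi(v)\,dv\le\sqrt2\,\frac{L\alpha}{\kappa^2}+2e^{-\kappa/2}\le(\sqrt2+2)\frac{L\alpha}{\kappa^2}.
\end{align*}
Thus $\E[(V-v_0)^2]\le7\alpha/\kappa^2$. This implies $\E V\le1/4$, and also
\begin{align*}
\tau_\kappa^2\le\E\big[(\sqrt{1-V}-\sqrt{1-v_0})^2\big]\le\frac{\E[(V-v_0)^2]}{1-v_0}\le\frac{8\alpha}{\kappa^2}\le\frac{4d}{\kappa^2}.
\end{align*}
Finally, $|t|\ge t^2=1-V$.
\end{proof}

Let $G_\kappa$ be the odd entire function with derivative
\begin{align}\label{Gdef}
G_\kappa'(t)=\frac12\int_0^1e^{\kappa(1-w)(1-t^2)}w^{\alpha-1}\,dw.
\end{align}
With $v=1-t^2$, the substitution $r=vw$ gives
\begin{align}\label{Gflux}
v^\alpha G_\kappa'(t)=\frac12\int_0^ve^{\kappa(v-r)}r^{\alpha-1}\,dr.
\end{align}
On functions of $t$, the Stein operator acts as $\A g=e^{-\kappa t^2}v^{1-\alpha}(e^{\kappa t^2}v^\alpha g')'$. Hence \eqref{Gflux} shows that $G_{\kappa,u}=G_\kappa\circ t_u$ solves the Poisson equation $\A G_{\kappa,u}=-t_u$. The next lemma says that a dictionary which retains more information than $\tau_\kappa^2$ must nearly contain this solution.

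\begin{Lemma}\label{lem_rigid}
Let $\kappa\ge C_0d/2$ and $\eta>0$. If $J_{\theta(u,\kappa)}(F;t_u)>(\tau_\kappa+\eta)^2$, then some $\tilde f\in F$ satisfies
\begin{align*}
\|\nabla(G_{\kappa,u}-\tilde f)\|_\sigma\le4e^{\kappa/2}/\eta.
\end{align*}
\end{Lemma}

\begin{proof}
We first show that every smooth $h$ satisfies
\begin{align}\label{hemi}
\E\big[(h-\E[h\mid\sgn t])^2\big]\le2\,\E|\nabla h|^2.
\end{align}
Let $w$ be a unimodal density on an interval all of whose points lie within $\pi/2$ of the mode $\varphi_0$. By the Cauchy-Schwarz inequality and unimodality,
\begin{align*}
(g(\varphi)-g(\varphi_0))^2w(\varphi)\le|\varphi-\varphi_0|\,\Big|\int_{\varphi_0}^\varphi (g')^2w\Big|.
\end{align*}
Integrating on each side of $\varphi_0$ gives $\Var_wg\le(\pi^2/8)\,\E_w[(g')^2]$. For $d=2$, each hemisphere is such an interval, with $w\propto e^{\kappa\cos^2\varphi}$ on $(-\pi/2,\pi/2)$. This proves \eqref{hemi} in that case.

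For $d\ge3$, write a point of a hemisphere as $\pm u\cos\varphi+\omega\sin\varphi$. The direction $\omega$ is uniform on the unit sphere of $u^\perp$ and independent of $\varphi\in(0,\pi/2)$. The angle $\varphi$ has density $w\propto e^{\kappa\cos^2\varphi}\sin^{d-2}\varphi$, which is unimodal because $(\log w)'=(d-2-2\kappa\sin^2\varphi)\cot\varphi$. On this hemisphere, decompose $\Var h=\Var(\E[h\mid\varphi])+\E[\Var(h\mid\varphi)]$. The first term is at most $(\pi^2/8)\,\E[(\partial_\varphi h)^2]$. The second is at most $\E|\nabla h|^2-\E[(\partial_\varphi h)^2]$, because each sphere of constant $\varphi$ has spectral gap $(d-2)/\sin^2\varphi\ge1$. This proves \eqref{hemi}.

Now choose $f\in F$ with $\E[(\A f)^2]=1$ and $|\E[t\A f]|>\tau_\kappa+\eta$. Put $\nu=\E|t|\in[3/4,1]$ and $b=\E[\sgn(t)\,\A f]$, so that $|b|\le1$. The function $t-\nu\sgn t$ has norm $\tau_\kappa$ in $L^2(p_\theta)$. Hence $|\E[t\A f]-\nu b|\le\tau_\kappa$, and therefore $|b|>\eta$. Define
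\begin{align*}
h=f+\frac b\nu\,G_{\kappa,u},\qquad\rho=\A h=\A f-\frac b\nu\,t.
\end{align*}
Then $\E\rho=0$ and $\E[\rho\sgn t]=0$, so $\rho$ has mean zero on each hemisphere. Moreover, $(\E[\rho^2])^{1/2}\le7/3$. By \eqref{green} and \eqref{hemi},
\begin{align*}
\E|\nabla h|^2=-\E\big[(h-\E[h\mid\sgn t])\,\rho\big]\le\frac73\big(2\,\E|\nabla h|^2\big)^{1/2},
\end{align*}
which gives $\E|\nabla h|^2\le16$. Since $p_\theta\ge e^{-\kappa}$, we conclude that $\|\nabla h\|_\sigma\le4e^{\kappa/2}$. The function $\tilde f=-(\nu/b)f$ satisfies $G_{\kappa,u}-\tilde f=(\nu/b)h$, and the lemma follows.
\end{proof}

The Funk-Hecke formula states that $\int G_{K,u}Y\,d\sigma=\lambda_\ell Y(u)$ for every spherical harmonic $Y$ of degree $\ell$. Combined with the Rodrigues formula and $\ell$ integrations by parts, it gives
\begin{align}\label{FH}
\lambda_\ell=\frac{c_d}{2^\ell(\alpha)_\ell}\int_{-1}^1G_K^{(\ell)}(t)(1-t^2)^{\ell+\alpha-1}\,dt,
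\end{align}
where $(a)_k=\Gamma(a+k)/\Gamma(a)$. We show that these coefficients are much larger than the error allowed by Lemma \ref{lem_rigid}.

\begin{Lemma}\label{lem_coeff}
If $K\ge C_0d$, then $|\lambda_\ell|\ge e^{0.6K}$ for every odd $\ell\le m$.
\end{Lemma}

\begin{proof}
Let $\ell=2j+1$. We use the identities
\begin{align*}
\frac{c_d}{(\alpha)_\ell}\int_{-1}^1t^{2k}(1-t^2)^{\ell+\alpha-1}\,dt=\frac{(1/2)_k}{(d/2)_{\ell+k}},\qquad(2k)!=4^kk!\,(1/2)_k.
\end{align*}
Expanding $e^{-at^2}$ in its power series, we obtain for $a\ge0$
\begin{align*}
\frac{c_d}{2^\ell(\alpha)_\ell}\int_{-1}^1\Big(\frac{d^{2j}}{dt^{2j}}e^{-at^2}\Big)(1-t^2)^{\ell+\alpha-1}\,dt
=\frac{(-a)^j}{2}\sum_{k\ge0}\frac{(-a)^k(1/2)_{j+k}}{k!\,(d/2)_{\ell+k}}=\frac{(-1)^j}{2}H_j(a).
\end{align*}
Here, with $\beta_j\sim\mathrm{Beta}(j+\frac12,\,j+\alpha+1)$,
\begin{align*}
H_j(a)=\frac{a^j(1/2)_j}{(d/2)_{2j+1}}\,\E\big[e^{-a\beta_j}\big]
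=\frac{\Gamma(d/2)\,a^j}{\sqrt\pi\,\Gamma(j+\alpha+1)}\int_0^1e^{-ay}y^{j-1/2}(1-y)^{j+\alpha}\,dy.
\end{align*}
From \eqref{Gdef} and \eqref{FH} it follows that
\begin{align}\label{lambda}
|\lambda_{2j+1}|=\frac14\int_0^1e^{a}H_j(a)\,w^{\alpha-1}\,dw,\qquad a=K(1-w).
\end{align}
An integration by parts in $y$ shows that $H_{j+1}(a)\le\frac{j+1/2}{j+\alpha+1}H_j(a)\le H_j(a)$. It is therefore enough to consider $\ell=m$, for which $(K-3)/2<j<K/2$.

Since $\E\beta_j\le1/2$, Jensen's inequality gives $\E[e^{-a\beta_j}]\ge e^{-a/2}$. We restrict the integral in \eqref{lambda} to $w\le1/100$, where $a^je^{a/2}\ge K^je^{0.489K}$. This yields
\begin{align*}
|\lambda_m|\ge\frac{100^{-\alpha}}{4\alpha}\,\frac{(1/2)_j}{(d/2)_m}\,K^je^{0.489K}.
\end{align*}
Evaluating the series $\sum_k(d)_kz^k/k!=(1-z)^{-d}$ at $z=0.99$ gives $(d/2)_m\le(d)_m\le m!\,100^de^{0.011K}$. Furthermore, $K\ge2j$ and $j!\le e\sqrt j\,(j/e)^j$, so
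\begin{align*}
\frac{(1/2)_jK^j}{m!}=\frac{(K/4)^j}{m\,j!}\ge\frac{(e/2)^j}{e\,m\sqrt j}\ge\frac{e^{0.153K}}{5K^{3/2}}.
\end{align*}
Altogether,
\begin{align*}
|\lambda_m|\ge\frac{e^{0.631K}}{20\,\alpha\,1000^dK^{3/2}},
\end{align*}
and this exceeds $e^{0.6K}$ for $K\ge C_0d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_watson}]
The spherical harmonics of odd degree at most $m$ span the restrictions of the homogeneous polynomials of degree $m$, a space of dimension $D$. Let $Y_1,\ldots,Y_D$ be a basis of such harmonics that is orthonormal in $L^2(\sigma)$, where $Y_i$ has degree $\ell_i$. Put $y(u)=(Y_1(u),\ldots,Y_D(u))^\top$. By the addition theorem and orthonormality,
\begin{align*}
\|y(u)\|^2=D\quad\text{for all }u,\qquad\int y(u)y(u)^\top\sigma(du)=I_D.
\end{align*}
Define a linear map into $\R^D$ by
\begin{align*}
\mathcal{L}g=\Big(\lambda_{\ell_i}^{-1}\int gY_i\,d\sigma\Big)_{i\le D}.
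\end{align*}
This map does not depend on $u$ and vanishes on constants. The Funk-Hecke formula gives $\mathcal{L}G_{K,u}=y(u)$. By Lemma \ref{lem_coeff},
\begin{align*}
\|\mathcal{L}g\|\le e^{-0.6K}(\Var_\sigma g)^{1/2}\le e^{-0.6K}\|\nabla g\|_\sigma.
\end{align*}
Let $\Pi$ be the orthogonal projection of $\R^D$ onto $\mathcal{L}F$. Its rank is at most $N$.

The set $\mathcal{U}$ is open, because $J$ is a supremum of continuous functions of $u$. For $u\in\mathcal{U}$, Lemma \ref{lem_rigid} with $\eta=e^{-K/20}$ gives
\begin{align}\label{close}
\|y(u)-\Pi y(u)\|\le\|\mathcal{L}(G_{K,u}-\tilde f)\|\le4e^{-0.6K+0.55K}\le\frac12.
\end{align}
Hence $\|\Pi y(u)\|^2\ge D-\frac14$ on $\mathcal{U}$, and
\begin{align*}
\big(D-\tfrac14\big)\,\sigma(\mathcal{U})\le\int\|\Pi y(u)\|^2\sigma(du)=\operatorname{tr}\Pi\le N.
\end{align*}
If $F\subset\Pol_{m-1}$, the coordinates with $\ell_i=m$ vanish on $\mathcal{L}F$. The corresponding coordinates of $y(u)$ have squared norm equal to their number, which is at least one. Thus \eqref{close} fails for every $u$, and $\mathcal{U}$ is empty.

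Finally, if $u\notin\mathcal{U}$, Lemma \ref{lem_moments} and $e^{-K/20}\le1/K$ give
\begin{align}\label{final}
\eff_{\theta(u,K)}(F)\le\frac{(\tau_K+e^{-K/20})^2}{\E[t^2]}\le\frac43\Big(\frac{3\sqrt d}{K}\Big)^2=\frac{12\,d}{K^2},
\end{align}
as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_sharp}]
The density of $KV$ is proportional to $e^{-y}y^{\alpha-1}(1-y/K)^{-1/2}$ on $(0,K)$. The range $y>K/2$ makes an exponentially small contribution to every moment. By dominated convergence, all moments of $KV$ therefore tend to those of the gamma distribution with shape $\alpha$ and unit scale. Since $|t|=1-V/2+O(V^2)$, we obtain $K^2\tau_K^2\to\alpha/4=(d-1)/8$.

By \eqref{gmm} and the Cauchy-Schwarz inequality, every Stein estimator based on $F_K$ estimates $u^\top\mu$ with asymptotic variance at least $1/J(F_K;t_u)$. As $D\sim K^{d-1}/(d-1)!$, the first claim follows from Theorem \ref{thm_watson}.

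By symmetry, $t$ is orthogonal to all even functions and to all $v^\top x$ with $v\perp u$, both for the covariance and for the form $\E\langle\nabla\cdot,\nabla\cdot\rangle$. The asymptotic variance for $u^\top\mu$ is therefore $1/\E[t^2]\to1$ for the MLE, and $\E[(\A t)^2]/(\E|\nabla t|^2)^2$ for $\hat\theta_n^{\mathrm{ST}}$. We have $|\nabla t|^2=V$ and $\A t=2t(KV-\alpha)$. The last ratio is thus $(1+o(1))\,4\alpha/(\alpha/K)^2=(1+o(1))\,8K^2/(d-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fields}]
Fix $u$. Conditional expectation given $t$ is the average over the rotations that fix $u$, both under $\sigma$ and under every $p_{\theta(u,\kappa)}$. For $Y\in\mathscr{Y}$, let $f_Y$ be the solution of $\Delta f_Y=\E[\dv Y\mid t]$ with $\int f_Y\,d\sigma=0$. This function is smooth and invariant under those rotations. It is linear in $Y$ and does not depend on $\kappa$. For every smooth $\psi$,
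\begin{align*}
\int\psi'(t)\langle\nabla t,Y-\nabla f_Y\rangle\,d\sigma=-\int\psi(t)(\dv Y-\Delta f_Y)\,d\sigma=0.
\end{align*}
Hence $\E[\langle\nabla t,Y\rangle\mid t]=\langle\nabla t,\nabla f_Y\rangle$, and so $\E[\mathcal{B}Y\mid t]=\A f_Y$ at every $\theta(u,\kappa)$. (For $d=2$, read ``reflections'' for ``rotations''.) Conditioning on $t$ preserves the covariance with $t$ and does not increase the second moment. With $F=\{f_Y\mid Y\in\mathscr{Y}\}$ we therefore have
\begin{align}\label{reduce}
J_{\theta(u,\kappa)}(\mathscr{Y};t)\le J_{\theta(u,\kappa)}(F;t)\qquad\text{for all }\kappa.
\end{align}
In case (i) we have $\dv Y\in\Pol_{m-1}$, so $F\subset\Pol_{m-1}$. The claim then follows from \eqref{reduce}, Theorem \ref{thm_watson} and \eqref{final}.

For (ii), let $N=\dim F\le c_0K$ with $c_0\le1/10$, and put $\kappa_i=K-i$ for $0\le i\le N$. It suffices to find an $i$ with $J_{\theta(u,\kappa_i)}(F;t)\le(\tau_{\kappa_i}+e^{-K/20})^2$. Indeed, the calculation in \eqref{final} then bounds the efficiency by $12d/\kappa_i^2\le15d/K^2$.

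Suppose that there is no such $i$. Lemma \ref{lem_rigid} provides $f_i\in F$ with $\|\nabla(G_{\kappa_i,u}-f_i)\|_\sigma\le4e^{0.55K}$ for all $i$. Put $n_i=2\kappa_i^\alpha/\Gamma(\alpha)$, which is at most $e^{K/20}$ by \eqref{power}. The $N+1$ functions $n_if_i$ are linearly dependent, so $\sum_ia_in_if_i=0$ for some coefficients with $\max_i|a_i|=1$. The function $g=\sum_ia_in_iG_{\kappa_i}$ then satisfies
\begin{align}\label{gsmall}
\|\nabla(g\circ t_u)\|_\sigma\le4(N+1)e^{0.6K}.
\end{align}
On the other hand, \eqref{Gflux} gives, with $v=1-t^2$,
\begin{align*}
n_iv^\alpha G_{\kappa_i}'(t)=e^{\kappa_iv}-\frac{n_i}{2}\int_0^\infty e^{-\kappa_ir}(v+r)^{\alpha-1}\,dr.
\end{align*}
For $v\in[0.9,1]$ we have $(v+r)^{\alpha-1}\le2e^{\alpha r}$, so the integral is at most $2$. With $P(z)=\sum_ia_iz^i$, it follows that
\begin{align}\label{gexp}
\big|v^\alpha g'(t)-e^{Kv}P(e^{-v})\big|\le(N+1)e^{K/20},\qquad v\in[0.9,1].
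\end{align}
We also have
\begin{align}\label{gnorm}
\|\nabla(g\circ t_u)\|_\sigma^2=c_d\int_{-1}^1v^\alpha g'(t)^2\,dt\ge\frac1\pi\int_{0.9}^1\big(v^\alpha g'\big)^2\,dv.
\end{align}
On the fixed interval $I=[e^{-1},e^{-0.9}]$, the monomial coefficients of the orthonormal Legendre polynomials grow at most exponentially in the degree. Since $\max_i|a_i|=1$, expanding $P$ in these polynomials shows that
\begin{align*}
\int_{0.9}^1P(e^{-v})^2\,dv\ge\int_IP(z)^2\,dz\ge C_1^{-2(N+1)}
\end{align*}
for a universal constant $C_1$. Together with \eqref{gsmall}, \eqref{gexp} and \eqref{gnorm}, this gives $e^{0.9K}C_1^{-(N+1)}\le9(N+1)e^{0.6K}$. That is impossible for $N\le c_0K$ if $c_0$ is small enough and $C_0$ is large enough.
\end{proof}

\end{document}
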